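# A SHORT PROOF OF DEFORMATION STABILITY FOR RECURSIVE INTERFEROMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mallat's recursive interferometric transform cascades wavelet moduli along strictly increasing scales, up to a scale $2^J$. We give an elementary proof of its two deformation bounds, correcting a sign in the second. It applies to real signals of bandwidth $N$, contracting wavelet transforms with regular decaying filters, and displacements with Lipschitz constant below 1. Errors are added one scale at a time, and the positivity of a modulus bounds the cost of each scale. The resulting factor $\log(2+2^JN)$ gives Mallat's $\log N$ for $N\ge2$, uniformly over $2^J\le1$. An example shows that no constant works for all $J$.

## 1. INTRODUCTION

A small elastic deformation can move a high frequency signal far from itself in $\mathbf L^2$. Theorem 1 of [1] states that its interferometric representation changes little, with only a logarithmic dependence on the bandwidth and no second derivative of the deformation. The proof is deferred to a report [2], which we have not been able to consult.

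Published proofs treat the later scattering transform, where scales may occur in any order. Mallat [3, Theorem 2.12] adds errors layer by layer. This requires the norm of the commutator of a deformation with the whole wavelet transform, which is obtained by a long almost-orthogonality argument. The bound involves the Hessian of the deformation and a sum of norms over all layers. Nicola and Trapasso [4, Theorem 1.3] reach Lipschitz deformations by adding nonlinear interpolation and a hypothesis on that sum, with a small power of the bandwidth in place of the logarithm. Getter and Trapasso [5] use paradifferential calculus for wave packet filters.

This paper adds errors scale by scale, so that only one filter at a time has to be commuted with the deformation. Such a commutator is dominated by a local average of the absolute value of its input. Below the root of the tree all inputs are nonnegative, so this average is a linear low-pass filtering, which an energy balance controls. The tools are the Plancherel formula, the triangle inequality, a change of variable and Taylor's formula. The argument uses the ordering of scales in [1], and makes no claim about unordered scattering paths.

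Several ingredients have precedents. The reduction to commutators and the final Taylor expansion follow [3]. Lemma 3 is a pointwise form of the single filter estimates in [3, Appendix E] and [6, Lemma 23]. Chung [7] obtains a bound linear in the number of scales for shallow dyadic shift networks. Lemma 1 is a variant of Wiener's argument for positive definite functions (see [9]), and Getter [8, Lemma 2.1] uses positivity in a closely related way to prove energy conservation. Our contribution is to combine positivity with the energy balance of Lemma 2, which removes the need for a multiscale commutator estimate.

Section 2 defines the transform and establishes this balance. Section 3 proves the theorem. Section 4, which the proof does not use, shows that filter regularity and the dependence on $J$ cannot be dropped.

## 2. INTERFERENCE ENERGY

A signal in the tree is measured by the energy that finer wavelets have not yet extracted from it. The sum of these residual energies does not increase from one scale to the next.

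### 2.1 Wavelet Residual Energy

Signals are real functions in $\mathbf L^2(\mathbf R^d)$. The squared norm of a family of functions is the sum of their squared norms. Let $\psi_0$ be a real low-pass filter and let $\psi_1,\dots,\psi_{K-1}$ be complex wavelets with zero integral. Set
$$W_{j,k}h=h\star\psi_{j,k},\qquad \psi_{j,k}(x)=2^{-dj}\psi_k(2^{-j}x),\qquad 0\le k<K,$$
and
$$\sigma(\omega)=\frac12\sum_{j<0}\sum_{k\ge1}\Big(|\hat\psi_k(2^j\omega)|^2+|\hat\psi_k(-2^j\omega)|^2\Big).$$
We assume that the wavelet transform is contracting:
$$|\hat\psi_0(\omega)|^2+\sigma(2\omega)\le1 .\tag{1}$$
This is the upper bound in condition (1) of [1], whose printed range $j\ge J$ must be read as $j\le J$, the scales used in its tree. Neither the lower bound nor analyticity is needed.

The regularity of the filters is left implicit in [1], but some is necessary (Section 4.1). We assume that each $\psi_k$ is $C^1$, and that for some $0<\eta\le1$
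$$|\psi_k(x)|+(1+|x|)\,|\nabla\psi_k(x)|\le C\,w(x),\qquad w(x)=(1+|x|)^{-d-2\eta}.\tag{2}$$
We also assume that $\psi_0$ has integrable second derivatives. These conditions are weaker than the standing assumptions of [3, Section 2.1]. We write $w_j(x)=2^{-dj}w(2^{-j}x)$. Constants $C$ depend only on $d$, the filters, and the number $a$ of Section 3.

The residual energy of a real signal $h$ at the scale $2^j$ is
$$R_j(h)^2=\|h\|^2-\sum_{l<j}\sum_{k\ge1}\|W_{l,k}h\|^2=(2\pi)^{-d}\int\big(1-\sigma(2^j\omega)\big)|\hat h(\omega)|^2\,d\omega .$$
The definition and (1) give
$$R_j(h)^2=R_{j+1}(h)^2+\sum_{k\ge1}\|W_{j,k}h\|^2\ \ge\ \sum_{k\ge0}\|W_{j,k}h\|^2 .\tag{3}$$
For $k\ge1$ we have $|\hat\psi_k(\omega)|\le\int|\psi_k(x)|\,|e^{-i\omega\cdot x}-1|\,dx\le C|\omega|^\eta$. Summing over $j<0$ yields
$$\sigma(\omega)\le\min\big(1,\,C|\omega|^{2\eta}\big).\tag{4}$$
The residual thus retains the low frequencies. For a nonnegative signal, these control its local averages.

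**Lemma 1** *If $h\ge0$ then $\|w_j\star h\|\le C\,R_j(h)$.*

*Proof.* By scaling, take $j=0$. By (4), $\sigma\le1/2$ on some ball $|\omega|\le r$. Let $\beta=|\gamma|^2$, where $\hat\gamma\ne0$ is smooth and supported in $|\omega|\le r/2$, and put $\rho=w\star\beta$. Then $\hat\rho$ is bounded and supported in $|\omega|\le r$, so $|\hat\rho|^2\le C(1-\sigma)$.

Since $w(x-y)\ge w(x)w(y)$, we have $\rho\ge cw$ with $c=\int w\beta>0$. As $h\ge0$, it follows that
$$c\,\|w\star h\|\le\|\rho\star h\|\le C\,R_0(h).\qquad\square$$

### 2.2 Propagation in the Tree

A path is a finite sequence $p=((j_1,k_1),\dots,(j_m,k_m))$ with $j_1<\dots<j_m$ and $1\le k_1,\dots,k_m<K$. Appending a pair is written $p+(j,k)$. Define
$$U_\emptyset f=f,\qquad U_{p+(j,k)}f=|W_{j,k}U_pf| .$$
Let $\mathcal P_j$ be the set of paths, including $\emptyset$, whose scale indices are all smaller than $j$. Each $p\in\mathcal P_J$ gives $K$ leaves of the interference tree:
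$$\tilde I_Jf(p,0)=W_{J,0}U_pf,\qquad \tilde I_Jf(p,k)=|W_{J,k}U_pf|\quad(k\ge1).$$
The representation averages every leaf:
$$I_Jf=W_{J,0}\,\tilde I_Jf .$$
This is the transform of [1], where $(p,k)$ is encoded by the base $K$ digits of an index $\alpha$.

In the proofs we fix $L\le J$ and keep only the paths whose scale indices are at least $L$. No constant depends on $L$, and lowering $L$ only adds coordinates. The bounds therefore pass to the full tree by monotone convergence. Now $\mathcal P_L=\{\emptyset\}$, and $\mathcal P_{j+1}$ is the disjoint union of $\mathcal P_j$ and the paths $p+(j,k)$ with $p\in\mathcal P_j$ and $k\ge1$.

For a family $g=(g_p)$ of real signals, put
$$E_j(g)^2=\sum_{p\in\mathcal P_j}R_j(g_p)^2 .$$

**Lemma 2** *Suppose that $\|g_{p+(j,k)}\|\le\|W_{j,k}g_p\|+b_{p,k}$ for all $p\in\mathcal P_j$ and $k\ge1$. Then*
$$E_{j+1}(g)\le E_j(g)+\Big(\sum_{p,k}b_{p,k}^2\Big)^{1/2}.$$

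*Proof.* Using $R_{j+1}(h)\le\|h\|$ on the new paths gives
$$E_{j+1}(g)^2\le\sum_{p\in\mathcal P_j}\Big(R_{j+1}(g_p)^2+\sum_{k\ge1}\big(\|W_{j,k}g_p\|+b_{p,k}\big)^2\Big).$$
By (3), the right side equals $E_j(g)^2$ when $b=0$. The triangle inequality in $\ell^2$ concludes. $\square$

Applying the lemma repeatedly to $g_p=U_pf$, with $b=0$, gives
$$\sum_{p\in\mathcal P_j}R_j(U_pf)^2\le\|f\|^2 .\tag{5}$$
In particular, $\|\tilde I_Jf\|\le\|f\|$ by (3).

## 3. STABILITY TO DEFORMATIONS

The deformation error is bounded by a sum with one term per scale. Let $D_\tau f(x)=f(x-\tau(x))$, where $\tau:\mathbf R^d\to\mathbf R^d$ is bounded and Lipschitz, with
$$\epsilon=\|\nabla\tau\|_\infty\le1-a,\qquad a>0 .$$
As in [1], $|\nabla\tau|$ is the Euclidean norm of the Jacobian matrix.

**Theorem 1** *Suppose that the filters satisfy the assumptions of Section 2.1. There is a constant $C$, depending only on $d$, $a$ and the filters, with the following property. For every such $\tau$, every $J\in\mathbf Z$, and every real $f\in\mathbf L^2(\mathbf R^d)$ with $\hat f$ supported in $[-N\pi,N\pi]^d$,*
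$$\|I_JD_\tau f-I_Jf\|\le C\|f\|\Big(2^{-J}\|\tau\|_\infty+\log(2+2^JN)\,\|\nabla\tau\|_\infty\Big)\tag{6}$$
*and*
$$\|I_JD_\tau f-I_Jf+\tau\cdot\nabla I_Jf\|\le C\|f\|\Big(2^{-2J}\|\tau\|_\infty^2+\log(2+2^JN)\,\|\nabla\tau\|_\infty\Big).\tag{7}$$

For $N\ge2$ we have $\log(2+2^JN)\le(2+\max(J,0))\log N$. We thus recover Theorem 1 of [1], with a constant independent of $f$, $N$ and $\tau$. It is also independent of $J$ up to $2^J=1$, the maximum scale for the periodic signals of [1]. Section 4.2 shows that the constant in the $\log N$ form cannot be uniform over all $J$.

The linear term of (7) is printed with a minus sign in [1]. This is a misprint. For a constant displacement $\tau=tv$, (7) shows that the expression with a minus sign has norm $2|t|\,\|v\cdot\nabla I_Jf\|+O(t^2)$, whereas its claimed bound is $O(t^2)$.

### 3.1 Single Filter Commutator

For $0\le t\le1$, the map $x\mapsto x-t\tau(x)$ is a bi-Lipschitz bijection, by the contraction principle. The eigenvalues of $\nabla\tau$ have modulus at most $\epsilon$. The Jacobian determinant of this map is therefore at least $a^d$, and differs from 1 by at most $C\epsilon$. In particular,
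$$\|D_{t\tau}h\|\le a^{-d/2}\|h\| .\tag{8}$$
Write $\Phi(x)=x-\tau(x)$ and $T_{j,k}=W_{j,k}D_\tau-D_\tau W_{j,k}$.

**Lemma 3** *For $h\in\mathbf L^2$, $0\le k<K$, $x\in\mathbf R^d$ and any number $c$,*
$$|T_{j,k}h(x)|\le C\epsilon\int w_j(z)\,|h(\Phi(x)-z)-c|\,dz .$$

*Proof.* Rescaling replaces $\tau$ by $2^{-j}\tau(2^j\cdot)$ and preserves $\epsilon$, so take $j=0$. A change of variable in $D_\tau W_{0,k}h$ gives
$$T_{0,k}h(x)=\int\kappa(y)\,h(\Phi(y))\,dy,\qquad \kappa(y)=\psi_k(x-y)-\psi_k(z)\det\nabla\Phi(y),$$
where $z=\Phi(x)-\Phi(y)$. Both terms of $\kappa$ have integral $\int\psi_k$, so we may replace $h$ by $h-c$.

The segment from $x-y$ to $z$ has length at most $\epsilon|x-y|$, and its points have norm at least $a|x-y|\ge a|z|/2$. Hence (2) gives $|\psi_k(x-y)-\psi_k(z)|\le C\epsilon\,w(z)$. Since $|1-\det\nabla\Phi|\le C\epsilon$, we obtain $|\kappa(y)|\le C\epsilon\,w(z)$. Changing variable from $y$ to $z$, with $dy\le a^{-d}dz$, proves the lemma. $\square$

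Taking $c=0$ and using (8) gives
$$\|T_{j,k}h\|\le C\epsilon\,\big\|w_j\star|h|\big\|\le C\epsilon\,\|h\| .\tag{9}$$

### 3.2 Summation over Scales

*Proof of Theorem 1.* Put $\mu_j=\min(1,2^jN)^\eta$. We first show that the error created at the scale $2^j$ satisfies
$$r_j:=\Big(\sum_{p\in\mathcal P_j}\sum_{k\ge0}\|T_{j,k}U_pf\|^2\Big)^{1/2}\le C\epsilon\,\mu_j\|f\| .\tag{10}$$

If $p\ne\emptyset$ then $U_pf\ge0$, so (9) and Lemma 1 give
$$\|T_{j,k}U_pf\|\le C\epsilon\,R_j(U_pf).$$
Removing the root from (5), then using (4) and the support of $\hat f$, we get
$$\sum_{p\in\mathcal P_j,\ p\ne\emptyset}R_j(U_pf)^2\le\|f\|^2-R_j(f)^2=(2\pi)^{-d}\int\sigma(2^j\omega)|\hat f(\omega)|^2d\omega\le C\mu_j^2\|f\|^2 .$$

For the root, the Plancherel formula gives
$$\|f(\cdot-2^jz)-f\|\le C\min(1,2^jN|z|)\,\|f\|\le C\mu_j(1+|z|)^\eta\|f\| .$$
Apply Lemma 3 with $c=f(\Phi(x))$. By (8) and Minkowski's inequality,
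$$\|T_{j,k}f\|\le C\epsilon\int w(z)\,\|f(\cdot-2^jz)-f\|\,dz\le C\epsilon\,\mu_j\|f\| .$$
This proves (10).

We now add these errors. Let $e_p=U_pD_\tau f-D_\tau U_pf$, so that $e_\emptyset=0$ and
$$W_{j,k}U_pD_\tau f-D_\tau W_{j,k}U_pf=W_{j,k}e_p+T_{j,k}U_pf .\tag{11}$$
The modulus is contracting and commutes with $D_\tau$. Therefore
$$\|e_{p+(j,k)}\|\le\|W_{j,k}e_p\|+\|T_{j,k}U_pf\| ,$$
and Lemma 2 gives $E_J(e)\le\sum_{L\le j<J}r_j$. At $j=J$, (11) bounds in the same way the error on every leaf, including $k=0$. With (3) and (10), this yields
$$\|\tilde I_JD_\tau f-D_\tau\tilde I_Jf\|\le E_J(e)+r_J\le C\epsilon\|f\|\sum_{j\le J}\mu_j\le C\epsilon\|f\|\log(2+2^JN).$$
In the last sum, the terms with $2^jN\le1$ form a geometric series and the others equal 1.

For the final averaging, write
$$I_JD_\tau f-D_\tau I_Jf=W_{J,0}\big(\tilde I_JD_\tau f-D_\tau\tilde I_Jf\big)+T_{J,0}\tilde I_Jf .$$
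Since $W_{J,0}$ is contracting and $\|\tilde I_Jf\|\le\|f\|$, (9) gives
$$\|I_JD_\tau f-D_\tau I_Jf\|\le C\epsilon\|f\|\log(2+2^JN).\tag{12}$$

It remains to compare $G=I_Jf$ with $D_\tau G$. Differentiating the averaging filter gives
$$\|\nabla^mG\|\le2^{-mJ}\|\nabla^m\psi_0\|_{\mathbf L^1}\|f\|,\qquad m=1,2.$$
Taylor's formula for $t\mapsto G(x-t\tau(x))$ reads
$$D_\tau G-G=-\int_0^1\tau\cdot D_{t\tau}\nabla G\,dt,$$
$$D_\tau G-G+\tau\cdot\nabla G=\int_0^1(1-t)\,\tau^{T}\big(D_{t\tau}\nabla^2G\big)\tau\,dt .$$
These identities extend from smooth functions to the Sobolev space $H^2$ by density and (8). By (8) again, their right sides have norms at most $C2^{-J}\|\tau\|_\infty\|f\|$ and $C2^{-2J}\|\tau\|_\infty^2\|f\|$. Adding (12) proves (6) and (7). $\square$

If $f$ and $\tau$ have period 1, the same proof applies with norms over a period and Fourier series. When $\hat\psi_0$ vanishes on $2\pi\mathbf Z^d\setminus\{0\}$, each coordinate of $I_0f$ is constant, so $D_\tau I_0f=I_0f$. Then (12) gives (6) at $J=0$ without its translation term, as stated in [1].

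## 4. LIMITS OF THE STABILITY BOUND

Two examples justify the form given to Theorem 1. Both use the full tree, with $d=1$ and $K=2$.

### 4.1 Irregular Filters

Condition (1) alone does not imply (6). Take $\hat\psi_0=\mathbf 1_{(-\pi,\pi)}$ and $\hat\psi_1=\sqrt2\,\mathbf 1_{[\pi,2\pi)}$. Let $g\neq0$ be a real Schwartz function with spectrum in $[-1,1]$, and set
$$\nu=2^l\pi+2,\qquad f(x)=g(x)\cos\nu x,\qquad \tau(x)=\nu^{-1}\sin4x .$$
With $J=0$ and $N=2^{l+1}$, the right side of (6) tends to 0 as $l\to\infty$.

Expand $e^{-i\sin4x}=\sum_nc_ne^{4inx}$. The series converges absolutely, and $c_{-1}=(2\pi)^{-1}\int_0^{2\pi}\sin t\,\sin(\sin t)\,dt>0$. In $\mathbf L^2$ we have $D_\tau f=g(x)\cos(\nu x-\sin4x)+o(1)$. Filtering term by term gives
$$|W_{1-l,1}D_\tau f|\ \longrightarrow\ q=2^{-1/2}\Big|g\sum_{n<0}c_ne^{4inx}\Big|,\qquad\text{whereas}\quad W_{1-l,1}f=0 .$$
One coordinate of $I_0D_\tau f-I_0f$ therefore tends to $W_{0,0}^2q$. This limit is nonzero because $q$ is integrable and $\hat q(0)>0$. Hence (6) fails.

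### 4.2 Large Averaging Scales

Even for Schwartz filters, the logarithm in (6) cannot be replaced by a function of $N$ alone. Take the analytic part of a smooth Meyer wavelet, with its phase removed and normalized so that
$$\hat\psi_1\ge0,\qquad \hat\psi_1\in C_c^\infty(0,\infty),\qquad \sum_{j\in\mathbf Z}\hat\psi_1(2^j\omega)^2=2\quad(\omega>0).$$
Let $\psi_0$ be the associated scaling function. Then $\hat\psi_0\in C_c^\infty$, $\hat\psi_0(0)=1$, and (1) is an equality.

**Proposition 1** *For these filters, there is no constant $B$ such that*
$$\|I_JD_\tau f-I_Jf\|\le B\|f\|\big(2^{-J}\|\tau\|_\infty+\|\tau'\|_\infty\big)\tag{13}$$
*for all $J\ge0$, all real $f\in\mathbf L^2$ with spectrum in $[-2\pi,2\pi]$, and all smooth bounded $\tau$ with $\|\tau'\|_\infty\le1/2$.*

*Proof.* Lemma 2 applied to $U_pf-U_ph$, together with (3), shows that $\|I_0f-I_0h\|\le\|f-h\|$, for the full tree and for each truncation. If (13) holds, rescaling and density therefore give it at $J=0$ for all real $f\in\mathbf L^2$. We test it on lacunary Riesz products, built one factor at a time.

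For $\xi>0$, let $v(\xi)=\big(1,(\hat\psi_1(2^n\xi)/2)_{n\in\mathbf Z}\big)$, so that $|v(\xi)|^2=3/2$. Given $g,h\ge0$ in $\mathbf L^2$ and $\xi,\zeta>0$, put
$$g_l(x)=g(x)\big(1+\cos(2^l\xi x)\big),\qquad h_l(x)=h(x)\big(1+\cos(2^l\zeta x)\big).$$
As $l\to\infty$, the Riemann–Lebesgue lemma gives $\|g_l\|^2\to\frac32\|g\|^2$. We claim that
$$\langle I_0g_l,I_0h_l\rangle\ \longrightarrow\ \langle v(\xi),v(\zeta)\rangle\,\langle I_0g,I_0h\rangle .\tag{14}$$

By Fejér approximation, which preserves positivity, we may assume that $g$ and $h$ are band-limited. Then $W_{j,1}g=W_{j,1}h=0$ for $j$ below some $j_0\le0$. For large $l$, the modulated parts of $g_l$ and $h_l$ are seen only by the wavelets of index $n-l<j_0$, with $n$ in a fixed finite set. The coordinates of $I_0g_l$ that do not begin at one of these scales thus form a copy of $I_0g$.

For each such $n$, the Fourier transform of $e^{-i2^l\xi x}W_{n-l,1}g_l$ is $\frac12\hat\psi_1(2^n\xi+2^{n-l}\omega)\hat g(\omega)$. Hence
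$$|W_{n-l,1}g_l|\ \longrightarrow\ \tfrac12\hat\psi_1(2^n\xi)\,g\quad\text{in }\mathbf L^2 .$$
The subtree below this node is contracting, positively homogeneous, and maps $g$ to a copy of $I_0g$. Its output is therefore $\frac12\hat\psi_1(2^n\xi)I_0g+o(1)$. The same holds for $h_l$, and summing over these finitely many blocks proves (14).

Fix $0<\epsilon\le1/2$ and $s=1-\epsilon$. Choose a smooth $\tau$ equal to $\epsilon x$ on $[-2,2]$, with $\|\tau'\|_\infty=\epsilon$ and $\|\tau\|_\infty\le3\epsilon$. For $g$ supported in $[-1,1]$, we have $D_\tau g(x)=g(sx)$. Since $\hat\psi_1$ is not invariant under dilation by $s$, there is a $\xi$ with $v(s\xi)\ne v(\xi)$. Thus
$$\theta=\tfrac23\langle v(\xi),v(s\xi)\rangle\in[0,1).$$
Let $S$ be the closure of the set of pairs
$$(X,Y)=\|g\|^{-2}\big(\|I_0g\|^2,\ \langle I_0g,I_0D_\tau g\rangle\big),$$
over nonzero $g\ge0$ supported in $[-1,1]$. Applying (14) with $(h,\zeta)=(g,\xi)$ and with $(h,\zeta)=(D_\tau g,s\xi)$ shows that $S$ is invariant under $(X,Y)\mapsto(X,\theta Y)$. It therefore contains $(X_0,0)$, where $X_0>0$ is the value of $X$ for $g=\mathbf 1_{[-1,1]}$ and does not depend on $\epsilon$.

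On the other hand, (13) and the Cauchy–Schwarz inequality give $X-Y\le4B\epsilon$ on $S$. Hence $X_0\le4B\epsilon$ for every small $\epsilon$, a contradiction. $\square$
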